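# Strong Convergence of the Regularized Proximal Point Algorithm for Nonconvex Analytic Energies: An Exact Criterion for Convex Parameter Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularization method $x_{n+1}\in\operatorname{prox}_f(x_n-t_n(Fx_n-u))$ in a Hilbert space, with analyticity in place of monotonicity. We assume that $f$ is analytic, $F$ is the $k$-Lipschitzian gradient of an analytic function, a Fredholm condition holds, and the iterates are relatively compact. Let $\{t_n\}\subset(0,1)$ be a convex sequence decreasing strictly to $t_\infty\in[0,1/k)$. We prove that the method converges strongly for all such problems if and only if $\min\{1,-\log(t_n-t_\infty)/\log n\}$ has a limit. Necessity does not require convexity of the sequence, and it holds already for $F=I$ in $\mathbb R^{10}$. In separable spaces we also prove that, for anchors $u$ outside a meagre set, every nonincreasing null sequence gives strong convergence.

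## 1. Introduction

Let $H$ be a real Hilbert space and $T$ a maximal monotone operator on $H$, with resolvents $J_c^T$ and nonempty zero set $S$. The proximal point algorithm [1] converges weakly to a point of $S$, but it need not converge strongly [2]. Building on Lehdili and Moudafi [3], Xu [4] obtained strong convergence by pulling each iterate towards an anchor $u$, and F. Wang [5] relaxed the control conditions. S. Wang [6] then studied the scheme

$$x_{n+1}=J_{c_n}^T\big((I-t_nF)x_n+t_nu+e_n\big),\tag{1.1}$$

where $F$ is Lipschitzian and strongly monotone. Xu's method is the case $F=I$. The limit is the point $x^*\in S$ determined by

$$\langle Fx^*-u,x^*-p\rangle\le0,\quad\forall p\in S.\tag{1.2}$$

For constant $c_n$ and $e_n=0$, it is enough that

(C1) $t_n\to0$,

(C2) $\sum t_n=\infty$.

In [6], (C1) is relaxed to an upper bound on $t_n$ together with $t_n(u-Fx_n)\to0$. In the monotone theory, therefore, it does not matter how regularly $t_n$ approaches its limit.

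If $T$ is the gradient of a nonconvex energy, the usual substitute for monotonicity is analyticity. It enters through the inequalities of Łojasiewicz [7] and Simon [8], which give convergence of the unregularized proximal algorithm [9, 10]. Huang and Takáč [11] and Chill and Jendoubi [12] treated perturbed flows under decay conditions that make the perturbation integrable. Condition (C2) rules this out. Nonsummable regularization was studied for convex energies by Cabot [13]. For nonconvex energies in finite dimensions, Boursier, Pesme, and Dragomir [14] analyzed a small constant parameter near a nondegenerate manifold of minimizers. This leaves two questions.

*Question 1.* Which parameter sequences, vanishing or not, guarantee strong convergence when monotonicity is replaced by analyticity?

*Question 2.* Can the choice of anchor restore convergence for the other sequences, and what remains of (1.2)?

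We consider the exact method with a constant proximal parameter, which we absorb into the energy $f$:

$$z_n=(I-t_nF)x_n+t_nu,\qquad x_{n+1}\in\operatorname*{argmin}_{y\in H}\Big\{f(y)+\tfrac12\|y-z_n\|^2\Big\}.\tag{1.3}$$

Throughout, $\{t_n\}\subset(0,1)$ is nonincreasing and not eventually constant, with limit $t_\infty\ge0$. We put

$$\varepsilon_n=t_n-t_\infty,\qquad\Delta_n=t_n-t_{n+1},\qquad\alpha_n=\min\Big\{1,\frac{\log(1/\varepsilon_n)}{\log n}\Big\}.$$

We call $\{t_n\}$ *convex* if $\{\Delta_n\}$ is eventually nonincreasing. Our results concern relatively compact sequences of iterates, under the analyticity and Fredholm assumptions (A1)–(A3) below.

For convex sequences, we prove that strong convergence holds for all such problems if and only if

(E) $\lim_{n\to\infty}\alpha_n$ exists.

For example, $t_n=n^{-0.4}$ and $t_n=n^{-0.6}$ always work, while a smooth convex sequence lying between them can fail. For Question 2, we show that in separable spaces a generic anchor gives convergence for every nonincreasing null sequence. When $\sum\varepsilon_n=\infty$, the limit satisfies a local form of (1.2).

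The proofs use several known ideas: Simon's reduction to finite dimensions [8], curves of minimal gradient [15, 16], the tail correction of the energy in [11], and the integrable speed of tame moving sets [17]. Combining several control functions goes back to the proof of the gradient conjecture [18]; see [19] for recent work in that autonomous, finite-dimensional setting.

## 2. Preliminaries

Let $V$ be a Hilbert space continuously and densely embedded in $H$, possibly $V=H$, and let $U\subset V$ be open. Derivatives of functions on $U$ are elements of $V^*$, whose norm is $\|\cdot\|_*$. We assume the following.

(A1) The function $f:H\to(-\infty,+\infty]$ is finite and real analytic on $U$.

(A2) The operator $F=\nabla G$ is $k$-Lipschitzian on $H$, the function $G$ is real analytic on $U$, and $kt_\infty<1$.

Put $g=G-\langle u,\cdot\rangle$, $h_\varepsilon=f+(t_\infty+\varepsilon)g$, and $S=\{x\in U:h_0'(x)=0\}$.

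(A3) The operator $h_0''(x):V\to V^*$ is Fredholm for every $x\in S$.

Neither $f$ nor $G$ is assumed convex. A *compact orbit* is a sequence satisfying (1.3) that lies in a $V$-compact subset of $U$. On such a subset the topologies of $V$ and $H$ agree.

For $x\in S$, let $\mathcal N(x)$ be the set of limits in $V^*$ of sequences $\lambda_jh_0'(y_j)$, where $\lambda_j>0$ and $y_j\to x$ in $V$. Our local form of (1.2) is

$$x^*\in S,\qquad u-Fx^*\in\mathcal N(x^*).\tag{2.1}$$

If $f$ is convex and $t_\infty=0$, then $f'(y_j)(y_j-p)\ge0$ for $p\in S$, so (2.1) implies (1.2).

"Subanalytic" will mean globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes. It is closed under first-order definitions, and hence under infima, limits, and derivatives. We write $|Z|$ for the Lebesgue measure of $Z\subset\mathbb R$.

**Lemma 2.1** (see [20, 21]).

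(i) *A subanalytic family of nonempty sets has a subanalytic selection.*

(ii) *In a subanalytic family of functions of one variable, each domain splits, subanalytically in the parameter, into a bounded number of points and open intervals on which the function is $C^1$ and monotone. In particular, the measure of a subanalytic family of bounded subsets of $\mathbb R$ is subanalytic in the parameter.*

(iii) *A subanalytic function $\varphi$ of small $\varepsilon>0$ has a convergent Puiseux expansion. Hence $|\varphi'|\le C|\varphi|/\varepsilon$ for small $\varepsilon$. If $\varphi$ is positive, then $\varphi\ge\varepsilon^A$ for some $A>0$. If $\varphi$ is bounded, then $|\varphi'|+\varepsilon|\varphi''|\le\varepsilon^{\delta-1}$ for some $\delta\in(0,1)$.*

(iv) *Only finitely many leading Puiseux exponents occur in a subanalytic family.*

The next lemma is the existence of a Thom stratification.

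**Lemma 2.2** (see [22]). *Let $\gamma$ be analytic near a closed cube $Y$. The critical set of $\gamma$ in $Y$ is a finite union of $C^2$ manifolds $M$ with the following property. If $\bar\xi\in M$ and $\zeta$ is tangent to $M$ at $\bar\xi$, then $\langle\nabla\gamma(\xi),\zeta\rangle=o(|\nabla\gamma(\xi)|)$ as $\xi\to\bar\xi$.*

We prove the remaining lemmas in the forms we need.

**Lemma 2.3** (compare [17]). *Let $\{X_\varepsilon\}$ be a subanalytic family of nonempty subsets of a bounded set. There is $\delta\in(0,1)$ such that, for small $\varepsilon>0$ and $\varepsilon'\in[\varepsilon/2,\varepsilon]$, every point of $X_\varepsilon$ is within $\varepsilon^{\delta-1}(\varepsilon-\varepsilon')$ of a point of $X_{\varepsilon'}$.*

*Proof.* Let $\mu(\varepsilon)$ be the supremum of $\operatorname{dist}(y,X_{\varepsilon'})/(\varepsilon-\varepsilon')$ over $y\in X_\varepsilon$ and $\varepsilon'\in[\varepsilon/2,\varepsilon)$. Select subanalytic $y(\varepsilon)$ and $\varepsilon'(\varepsilon)$ for which this quotient is at least $\min\{\mu(\varepsilon)/2,1/\varepsilon\}$.

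Since $y(\varepsilon')\in X_{\varepsilon'}$, the quotient is at most the maximal speed of the bounded curve $y$ on $[\varepsilon/2,\varepsilon]$. By Lemma 2.1(iii), this speed is $O(\varepsilon^{\delta_0-1})$ for some $\delta_0\in(0,1)$. Take $\delta=\delta_0/2$. □

Below, $\nabla\gamma$ always denotes the gradient with respect to $\xi$.

**Lemma 2.4** (compare [15, 16]). *Let $Y\subset\mathbb R^m$ be a finite union of disjoint closed cubes, and let $\gamma$ be analytic near $[0,\bar\varepsilon]\times Y$. For $|v|\le1$ put*

$$\psi_\varepsilon(v)=\min_{\xi\in Y}\Big\{|\nabla\gamma(\varepsilon,\xi)|+|v-\gamma(\varepsilon,\xi)|^{1/2}\Big\}.$$

(i) *There is a bounded subanalytic function $(\varepsilon,v)\mapsto\Phi_\varepsilon(v)$ such that $\Phi_\varepsilon$ is absolutely continuous and increasing, $\Phi_\varepsilon(-1)=0$, and $\Phi_\varepsilon'\psi_\varepsilon\ge1$ outside a finite set.*

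(ii) *The zero set $\mathcal C_\varepsilon$ of $\psi_\varepsilon$ is finite. There are $\theta\in[1/2,1)$ and $A>0$ such that $\psi_0(v)\ge|v|^\theta$ for small $|v|$, and, for small $\varepsilon>0$,*

$$\psi_\varepsilon(v)\ge\varepsilon^A\operatorname{dist}(v,\mathcal C_\varepsilon)^\theta.\tag{2.2}$$

*Here the distance to the empty set is taken to be $1$.*

*Proof.* Select a minimizer $\xi(\varepsilon,v)$ subanalytically and define $\zeta$ by $v=\gamma(\varepsilon,\xi)+\zeta|\zeta|$. The map $y=(\xi,\zeta)$ is bounded. Differentiating in $v$ gives $1\le2\psi_\varepsilon(v)\sum_j|\partial_vy_j|$ outside a finite set. Put

$$\Phi_\varepsilon(v)=2\int_{-1}^v\sum_j|\partial_vy_j|.$$

By Lemma 2.1(ii), this is a sum of boundedly many increments of the $y_j$. It is therefore bounded and subanalytic, which proves (i).

By (i), $\mathcal C_\varepsilon$ is finite and $1/\psi_\varepsilon$ is integrable. Hence the one-sided leading exponents of $\psi_\varepsilon$ at its zeros are less than $1$. By Lemma 2.1(iv), some $\theta\in[1/2,1)$ exceeds all of them, for all $\varepsilon\in[0,\bar\varepsilon]$. This gives the bound on $\psi_0$. Since $\psi_\varepsilon$ is continuous, $\inf_{v\notin\mathcal C_\varepsilon}\psi_\varepsilon(v)/\operatorname{dist}(v,\mathcal C_\varepsilon)^\theta$ is a positive subanalytic function of $\varepsilon$. Lemma 2.1(iii) gives (2.2). □

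**Lemma 2.5** (compare [8]). *Identify $V^*$ with $V$. Let $\bar x\in S$, and let $\pi$ be the orthogonal projection of $V$ onto $\ker h_0''(\bar x)$. There are an open neighborhood $O$ of $\bar x$, a closed cube $Y\supset\pi O$, a number $\bar\varepsilon>0$, and a map $\Gamma$ into $U$, analytic near $[0,\bar\varepsilon]\times Y$, with the following properties. With $\gamma(\varepsilon,\xi)=h_\varepsilon(\Gamma(\varepsilon,\xi))$, we have $\pi\Gamma=\xi$ and $\nabla\gamma=h_\varepsilon'(\Gamma)$. For $x\in O$, $\xi=\pi x$, and $\varepsilon\in[0,\bar\varepsilon]$,*

$$\|x-\Gamma\|_V+|\nabla\gamma|+|h_\varepsilon(x)-\gamma|^{1/2}+|g(x)-\partial_\varepsilon\gamma|\le C\|h_\varepsilon'(x)\|_*.\tag{2.3}$$

*Proof.* The Hessian is self-adjoint and Fredholm. Hence

$$(\varepsilon,x)\mapsto\big(\varepsilon,\pi x,(I-\pi)h_\varepsilon'(x)\big)$$

is an analytic diffeomorphism near $(0,\bar x)$. Let $(\varepsilon,\Gamma(\varepsilon,\xi))$ be the preimage of $(\varepsilon,\xi,0)$. Since $h_\varepsilon'(\Gamma)$ lies in the range of $\pi$ and $\pi\Gamma=\xi$, the chain rule gives $\nabla\gamma=h_\varepsilon'(\Gamma)$ and $\partial_\varepsilon\gamma=g(\Gamma)$.

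The inverse map is locally Lipschitz, so $\|x-\Gamma\|_V\le C\|h_\varepsilon'(x)\|_*$. Thus $\|h_\varepsilon'\|_*\le C\|h_\varepsilon'(x)\|_*$ on the segment from $x$ to $\Gamma$. The other bounds follow from the mean value theorem. □

**Lemma 2.6** (compare [11]). *Let $\theta\in[1/2,1)$, $B\ge1$, $r_n\in[0,1]$, and $\omega_1\ge\dots\ge\omega_N\ge0$. Suppose that real numbers $a_n$ satisfy*

$$a_{n+1}\le a_n-\tfrac12r_n^2+\omega_n^2,\qquad|a_n|^\theta\le Br_n\qquad(1\le n\le N).$$

*Then, with $C$ depending only on $\theta$,*

$$\sum r_n\le CB\Big(|a_1|+|a_{N+1}|+\sum\omega_n^2\Big)^{1-\theta}+C\sum\omega_n.$$

*Proof.* Set $\omega_j=0$ for $j>N$, $\rho_n=\sum_{j\ge n}\omega_j^2$, and $b_n=a_n+\rho_n$. The intervals $I_n=[b_n-r_n^2/2,b_n]$ have disjoint interiors and lie in $[b_{N+1},b_1]$.

If $|b_n|+r_n^2>2\rho_n$, then $|b_n|+r_n^2\le2(|a_n|+r_n^2)$. Hence $|v|^\theta\le4Br_n$ on $I_n$, and $r_n\le8B\int_{I_n}|v|^{-\theta}dv$. These indices give the first term.

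For the other indices, $I_n\subset[-2\rho_n,2\rho_n]$. Those in $[2^i,2^{i+1})$ therefore satisfy $\sum r_n^2\le8\rho_{2^i}$. By the Cauchy–Schwarz inequality and the monotonicity of $\omega_n$, their total contribution is at most

$$C\sum_i2^{i/2}\sum_{j\ge i}2^{j/2}\omega_{2^j}\le C\sum_j2^j\omega_{2^j}\le C\sum\omega_n.\qquad\square$$

## 3. Main Results

Assume (A1)–(A3), and let $\{x_n\}$ be a compact orbit. Estimates below hold for all large $n$, and $C$ denotes constants independent of $n$.

We first derive some relations used in all the convergence proofs. The minimality in (1.3) and the Lipschitz continuity of $F$ give, for $y\in H$,

$$h_{\varepsilon_n}(x_{n+1})+\frac{1-kt_n}2\|x_{n+1}-x_n\|^2\le h_{\varepsilon_n}(y)+\|y-x_n\|^2.\tag{3.1}$$

We may thus define $E_n$ and $r_n\ge0$ by

$$E_n=h_{\varepsilon_n}(x_n),\qquad r_n^2=E_n-h_{\varepsilon_n}(x_{n+1}).$$

In (3.1), first take $y=x_n$. Then let $y$ be a gradient step from $x_n$ in $V$, with a small fixed step size. The first two derivatives of $f$ and $g$ are bounded in a uniform neighborhood of the orbit, so we obtain

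$$\|x_{n+1}-x_n\|+\|h_{\varepsilon_n}'(x_n)\|_*\le Cr_n.\tag{3.2}$$

Write $g_n=g(x_n)$. Then $|g_{n+1}-g_n|\le Dr_n$ for some $D\ge1$, and

$$E_{n+1}=E_n-r_n^2-\Delta_ng_{n+1}.\tag{3.3}$$

Since $E_n$ and $g_n$ are bounded and $\sum\Delta_n<\infty$, the sequence $E_n$ converges and $r_n\to0$. Adding a constant to $f$, we assume $E_n\to0$. By (3.2), all cluster points lie in $S$.

Cover the cluster set by finitely many neighborhoods from Lemma 2.5. After adding dummy variables and translating, we may regard their cubes as disjoint subsets of one space $\mathbb R^m$. Let $Y$ be their union and $\gamma$ the resulting function. By (2.3) and (3.2), there are $\xi_n\in Y$ with

$$|\nabla\gamma(\varepsilon_n,\xi_n)|+|E_n-\gamma(\varepsilon_n,\xi_n)|^{1/2}+|g_{n+1}-\partial_\varepsilon\gamma(\varepsilon_n,\xi_n)|\le Cr_n.\tag{3.4}$$

Take $\psi,\Phi,\theta,A$ from Lemma 2.4, and put $a_n=h_0(x_n)$, which tends to $0$. From (3.4), and from (2.3) with $\varepsilon=0$, we get

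$$\psi_{\varepsilon_n}(v)\le Cr_n+|v-E_n|^{1/2},\qquad|a_n|^\theta\le\psi_0(a_n)\le C(r_n+\varepsilon_n).\tag{3.5}$$

Our first theorem needs neither (E) nor convexity of $\{t_n\}$.

**Theorem 3.1.** *Under (A1)–(A3), every compact orbit satisfies*

$$\sum_n\min\{r_n,r_n^2/\varepsilon_n\}<\infty.\tag{3.6}$$

*If $\sum\varepsilon_n=\infty$, then each of its cluster points satisfies (2.1).*

*Proof.* Call $n$ *slow* if $r_n\le2D\varepsilon_n$, and *fast* otherwise. Put $\sigma=1/\theta-1\in(0,1]$. By the definition of $r_n$,

$$r_n^2=a_n-a_{n+1}+\varepsilon_n(g_n-g_{n+1}).\tag{3.7}$$

Together with (3.5), this gives:

- at a fast index, $a_{n+1}\le a_n-r_n^2/2$ and $|a_n|^\theta\le Cr_n$;
- at a slow index, $|a_n|+|a_{n+1}|\le C\varepsilon_n^{1+\sigma}$.

If only finitely many indices are slow, Lemma 2.6 with $\omega_n=0$ gives $\sum r_n<\infty$. Otherwise fix a large slow index $m$ and put $\tau_j=2^{-j}\varepsilon_m$ for $j\ge0$. Let $J_j$ be the smallest interval of integers containing all slow $n\ge m$ with $\tau_j/2<\varepsilon_n\le\tau_j$.

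Since $a_n$ decreases along runs of fast indices, $|a_n|+|a_{n+1}|\le C\tau_j^{1+\sigma}$ throughout $J_j$. Divide (3.7) by $\varepsilon_n$ and sum by parts. For $[n',n'']\subset J_j$ this yields

$$\sum_{n=n'}^{n''}r_n^2/\varepsilon_n\le g_{n'}-g_{n''+1}+C\tau_j^\sigma.$$

On the run of fast indices following a nonempty $J_j$, Lemma 2.6 gives $\sum r_n\le C\tau_j^\sigma$. So $g_n$ varies by at most $C\tau_j^\sigma$ on that run. Adding these estimates gives

$$\sum_{i=m}^{n-1}\min\{r_i,r_i^2/\varepsilon_i\}\le g_m-g_n+C\varepsilon_m^\sigma\qquad(n>m),\tag{3.8}$$

with $C$ independent of $m$. This proves (3.6).

Now let $\sum\varepsilon_n=\infty$ and let $x^*$ be a cluster point. Suppose that $r_n/\varepsilon_n$ is bounded away from zero for all large $n$ such that $x_n$ lies in some ball of $H$ about $x^*$. By (3.6), the sum of $r_n$ over these indices is finite. By (3.2), the orbit then eventually stays in the ball. This forces $\sum\varepsilon_n<\infty$, a contradiction.

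Hence $x_n\to x^*$ and $r_n/\varepsilon_n\to0$ along a subsequence. Along it, (3.2) gives $h_0'(x_n)/\varepsilon_n\to u-Fx^*$. □

**Theorem 3.2.** *Assume (A1)–(A3) and $\alpha_n\to\alpha$. If $\alpha<1$, assume also that $\{t_n\}$ is convex. Then every compact orbit satisfies*

$$\sum_n\|x_{n+1}-x_n\|<\infty$$

*and converges strongly in $V$ to a point of $S$.*

*Proof.* By (3.2) and compactness, it suffices to show that $\sum r_n<\infty$.

*Step 1. The case $\alpha=1$.* Here $\sum\varepsilon_n^{1+\delta}<\infty$ for every $\delta>0$. By (3.6), we need only consider indices $m$ with $r_m\le\varepsilon_m$. These are slow, and we may assume that there are infinitely many. Put

$$g^*=\limsup g_n,\qquad R_m=\sum_{n\ge m}\min\{r_n,r_n^2/\varepsilon_n\},\qquad\lambda_m=E_m/\varepsilon_m.$$

For slow $m$ we have $\lambda_m=g_m+O(\varepsilon_m^\sigma)$. By (3.8), $\lambda_m\to g^*$ along the slow indices, and

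$$R_m\le|\lambda_m-g^*|+C\varepsilon_m^\sigma.\tag{3.9}$$

Consider the subanalytic function

$$\bar\psi(\lambda)=\lim_{\varepsilon\downarrow0}\min\{1,\psi_\varepsilon(\varepsilon\lambda)/\varepsilon\}.$$

By Lemma 2.4(i) and Fatou's lemma, $1/\bar\psi$ is locally integrable. So there is $\vartheta\in(0,1)$ with $\bar\psi(\lambda)\ge2|\lambda-g^*|^\vartheta$ near $g^*$.

For $\lambda\ne g^*$ close to $g^*$, it follows that $\psi_\varepsilon(\varepsilon\lambda)\ge\varepsilon|\lambda-g^*|^\vartheta$ for all $\varepsilon$ below a positive threshold. This threshold can be chosen subanalytic in $\lambda$, so it exceeds a power of $|\lambda-g^*|$. Therefore, for some $\delta>0$,

$$|\lambda-g^*|^\vartheta\le\psi_\varepsilon(\varepsilon\lambda)/\varepsilon+\varepsilon^\delta$$

whenever $\varepsilon$ and $|\lambda-g^*|$ are small. After decreasing $\delta$, (3.5) and (3.9) give $R_m^\vartheta\le C(r_m/\varepsilon_m+\varepsilon_m^\delta)$.

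If $\varepsilon_m^{1+\delta}<r_m\le\varepsilon_m$, we conclude that

$$r_m\le C\,\frac{r_m^2/\varepsilon_m}{R_m^\vartheta}\le C\int_{R_{m+1}}^{R_m}v^{-\vartheta}\,dv.$$

These terms are summable, and so are those with $r_m\le\varepsilon_m^{1+\delta}$.

*Step 2. A comparison inequality.* From now on $\alpha<1$, so $\varepsilon_n=n^{-\alpha+o(1)}$. Convexity gives $\Delta_n\le2\varepsilon_{\lfloor n/2\rfloor}/n$, whence

$$\Delta_n/\varepsilon_n\le n^{-1+o(1)}.\tag{3.10}$$

In particular, $\varepsilon_{n+1}/\varepsilon_n\to1$. For $\delta\in(0,1)$, the sequence $\omega_n=\varepsilon_n^{\delta-1}\Delta_n$ satisfies

$$\sum\omega_n\le\int_0^1\varepsilon^{\delta-1}d\varepsilon<\infty,\qquad\omega_n=o(\varepsilon_n^q)\ \text{ whenever }\alpha q<1+\alpha\delta.\tag{3.11}$$

Let $\Theta_\varepsilon(v)$ be bounded, subanalytic, and nondecreasing in $v\in[-1,1]$. We claim that, for some $\delta$ depending on $\Theta$,

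$$\Theta_{\varepsilon_{n+1}}\big(E_{n+1}+\tfrac14r_n^2-\omega_n^2\big)\le\Theta_{\varepsilon_n}\big(E_n-\tfrac12r_n^2\big)+\omega_n.\tag{3.12}$$

Extend $\Theta_\varepsilon$ to $\mathbb R$ by its endpoint values. Put $\hat\gamma(\varepsilon,\xi,\zeta)=\gamma(\varepsilon,\xi)+\zeta|\zeta|$. By (3.4), there is $\zeta_n=O(r_n)$ with $\hat\gamma(\varepsilon_n,\xi_n,\zeta_n)=E_n-r_n^2/2$.

Apply Lemma 2.3 to the graphs of $\Theta_\varepsilon\circ\hat\gamma(\varepsilon,\cdot,\cdot)$ over $Y\times[-1,1]$. Let $\delta_0$ be the resulting exponent and put $\eta_n=\varepsilon_n^{\delta_0-1}\Delta_n$, so that $\Delta_n\le\eta_n\to0$. We obtain $(\xi',\zeta')$ within $\eta_n$ of $(\xi_n,\zeta_n)$ such that $v_n=\hat\gamma(\varepsilon_{n+1},\xi',\zeta')$ satisfies

$$\Theta_{\varepsilon_{n+1}}(v_n)\le\Theta_{\varepsilon_n}(E_n-r_n^2/2)+\eta_n.$$

The points $\xi'$ and $\xi_n$ lie in the same cube, and $\hat\gamma$ has a Lipschitz derivative. Taylor's formula, (3.3), and (3.4) give

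$$v_n=E_n-\tfrac12r_n^2-\Delta_ng_{n+1}+O(r_n\eta_n+\eta_n^2)\ge E_{n+1}+\tfrac14r_n^2-C\eta_n^2.$$

This proves (3.12) with $\delta=\delta_0/2$.

*Step 3. Steps away from almost critical levels.* Let $\delta$ and $\omega_n$ be given by Step 2 for $\Theta=\Phi$. Choose a rational number $q$ as follows:

- if $\alpha>0$, take $1/\alpha<q<1/\alpha+\delta$;
- if $\alpha=0$, take $q\ge2$ with $(q/2-A)(1-\theta)/\theta\ge A+1$.

In both cases $\omega_n=o(\varepsilon_n^q)$. Define

$$Z_\varepsilon=\{v\in[-1,1]:\psi_\varepsilon(v)\le\varepsilon^q\},\qquad I_n=[E_n-r_n^2/2,E_n],$$

$$\mathcal T=\{n:|I_n\cap Z_{\varepsilon_n}|\ge r_n^2/4\}.$$

Lemma 2.4(i) gives $|Z_\varepsilon|\le C\varepsilon^q$. We claim that $\sum_{n\notin\mathcal T}r_n<\infty$.

For $0\le b\le\sup\Phi$, put $\Lambda_\varepsilon(b)=|[0,b]\setminus\Phi_\varepsilon(Z_\varepsilon)|$. These functions are nondecreasing and $1$-Lipschitz, and they form a subanalytic family. Lemma 2.3, applied to their graphs, shows that $\sum_n\sup|\Lambda_{\varepsilon_{n+1}}-\Lambda_{\varepsilon_n}|<\infty$. Set

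$$P_n(v)=\Lambda_{\varepsilon_n}(\Phi_{\varepsilon_n}(v))=\int_{[-1,v]\setminus Z_{\varepsilon_n}}\Phi_{\varepsilon_n}'.$$

By (3.12), there is a summable sequence $\beta_n\ge0$ with

$$P_{n+1}\big(E_{n+1}+\tfrac14r_n^2-\omega_n^2\big)\le P_n\big(E_n-\tfrac12r_n^2\big)+\beta_n.\tag{3.13}$$

The left side is at least $P_{n+1}(E_{n+1})$. This is clear if $r_n\ge2\omega_n$. If $r_n<2\omega_n$, then (3.3) and (3.4) give

$$\gamma(\varepsilon_{n+1},\xi_n)=E_{n+1}+O(\omega_n^2),\qquad\nabla\gamma(\varepsilon_{n+1},\xi_n)=O(\omega_n).$$

Hence $\psi_{\varepsilon_{n+1}}=O(\omega_n)$ on $[E_{n+1}-\omega_n^2,E_{n+1}]$. This interval therefore lies in $Z_{\varepsilon_{n+1}}$, and $P_{n+1}$ is constant on it.

Since $P_n\ge0$, summing (3.13) now gives

$$\sum_n\int_{I_n\setminus Z_{\varepsilon_n}}\Phi_{\varepsilon_n}'<\infty.$$

By (3.5), $\psi_{\varepsilon_n}\le Cr_n$ on $I_n$. For $n\notin\mathcal T$, the integral is thus at least $r_n/C$, which proves the claim.

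*Step 4. The remaining steps when $0<\alpha<1$.* The function

$$\Theta_\varepsilon(v)=\varepsilon^{-q}|Z_\varepsilon\cap[-1,v]|$$

is bounded, subanalytic, and nondecreasing in $v$. Step 2 gives (3.12) for it, with a new summable sequence $\omega_n'$. By (3.11), we can choose $q'\in(1/\alpha,q]$ with $\omega_n'=o(\varepsilon_n^{q'})$.

Put $W_n=\varepsilon_n^{q-q'}\Theta_{\varepsilon_n}$. This function is nonnegative and $\varepsilon_n^{-q'}$-Lipschitz, and the factor $\varepsilon_n^{q-q'}\le1$ is nonincreasing. Therefore

$$W_{n+1}(E_{n+1})\le W_{n+1}\big(E_{n+1}-(\omega_n')^2\big)+\omega_n'\le W_n\big(E_n-\tfrac12r_n^2\big)+2\omega_n'.$$

Summing gives $\sum_{n\in\mathcal T}r_n^2\varepsilon_n^{-q'}<\infty$. Since $\alpha q'>1$, we also have $\sum\varepsilon_n^{q'}<\infty$. The Cauchy–Schwarz inequality gives $\sum_{n\in\mathcal T}r_n<\infty$.

*Step 5. The remaining steps when $\alpha=0$.* Now $\Delta_n=o(\varepsilon_n^j)$ for every $j$. Also $r_n\le C\varepsilon_n^{q/2}$ on $\mathcal T$. If $\mathcal C_\varepsilon$ is empty for small $\varepsilon$, then (2.2) and (3.5) show that $\mathcal T$ is finite. Otherwise, for small $\varepsilon$, the set $\mathcal C_\varepsilon$ consists of subanalytic branches $c_1(\varepsilon)<\dots<c_l(\varepsilon)$.

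Let $b=(c_i+c_{i+1})/2$. Suppose that $E_n\le b(\varepsilon_n)$ and $E_{n+1}>b(\varepsilon_{n+1})$. Then (3.3) and Lemma 2.1(iii) give

$$|E_n-b(\varepsilon_n)|+r_n^2\le C\Delta_n/\varepsilon_n.$$

By (3.5), this is impossible for large $n$, because the positive subanalytic function $\psi_\varepsilon(b(\varepsilon))$ exceeds a power of $\varepsilon$. Hence one fixed branch $c$ is nearest to $E_n$ for all large $n$. With $\tilde E_n=E_n-c(\varepsilon_n)$, (2.2) and (3.5) give

$$|\tilde E_n|^\theta\le C\varepsilon_n^{-A}r_n.\tag{3.14}$$

Next, there is $\delta_1\in(0,1)$ such that, for small $\varepsilon$, $\xi\in Y$, and $\rho\in[0,1]$,

$$|\nabla\gamma|\le\rho\ \text{ and }\ |\gamma-c|\le\varepsilon\rho\quad\Longrightarrow\quad|\partial_\varepsilon\gamma-c'|\le\varepsilon^{\delta_1-1}\rho.\tag{3.15}$$

It suffices to prove this for $\rho>0$. Let $\mu(\varepsilon)$ be the supremum of $|\partial_\varepsilon\gamma-c'|/\rho$ over pairs $(\xi,\rho)$ satisfying the hypotheses. Select a subanalytic pair with quotient at least $\min\{\mu(\varepsilon)/2,1/\varepsilon\}$. The function $e(\varepsilon)=\gamma(\varepsilon,\xi(\varepsilon))-c(\varepsilon)$ satisfies $|e'|\le C|e|/\varepsilon\le C\rho$. By the chain rule, the quotient is at most $C+|d\xi/d\varepsilon|$. Lemma 2.1(iii) now gives (3.15).

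Decrease $\delta_1$ so that also $|c''|\le\varepsilon^{\delta_1-2}$. By (3.3),

$$\tilde E_{n+1}=\tilde E_n-r_n^2-\Delta_n\big(g_{n+1}-c'(\varepsilon_n)\big)+O(\varepsilon_n^{\delta_1-2}\Delta_n^2).\tag{3.16}$$

Fix a large exponent $j$. If $r_n\le\varepsilon_n^j$, then (3.4), (3.14), and $\theta<1$ give $|\gamma(\varepsilon_n,\xi_n)-c(\varepsilon_n)|\le\varepsilon_nr_n$. So (3.15) yields $|g_{n+1}-c'(\varepsilon_n)|\le C\varepsilon_n^{\delta_1-1}r_n$. If $r_n>\varepsilon_n^j$, the last two terms of (3.16) are $O(\Delta_n/\varepsilon_n)=o(r_n^2)$. In both cases,

$$\tilde E_{n+1}\le\tilde E_n-\tfrac12r_n^2+\big(\varepsilon_n^{\delta_1/4-1}\Delta_n\big)^2.\tag{3.17}$$

For small $\tau=2^{-i}$, let $n'$ and $n''$ be the first and last indices of $\mathcal T$ with $\tau/2<\varepsilon_n\le\tau$, if there are any. Apply Lemma 2.6 on $[n',n'')$, with $B=C\tau^{-A}$ and errors $\tilde\omega_n=2\tau^{\delta_1/4-1}\Delta_n$. These errors are nonincreasing by convexity. Their sum is $O(\tau^{\delta_1/4})$, and the sum of their squares is $O(\tau^j)$ for every $j$.

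At $n'$ and $n''$, (3.14) gives $|\tilde E_n|^\theta\le C\tau^{q/2-A}$, and $r_{n''}\le C\tau$. By the choice of $q$,

$$\sum_{n=n'}^{n''}r_n\le C\tau+C\tau^{\delta_1/4}.$$

Summing over $i$ completes the proof. □

We now show that (E) is necessary.

**Theorem 3.3.** *Let $\{t_n\}\subset(0,1)$ be nonincreasing, and suppose that $\{\alpha_n\}$ does not converge. Then there are data satisfying (A1)–(A3), with $V=H=\mathbb R^{10}$ and $F=I$, for which (1.3) has a compact orbit that does not converge.*

*Proof.* We may assume $t_\infty=0$. Indeed, completing the square shows that the orbits for $\tilde f$ with parameters $\varepsilon_n/(1-t_\infty)$ are the orbits for $(1-t_\infty)\tilde f-\frac{t_\infty}2\|\cdot-u\|^2$ with parameters $t_n$. This change alters $\alpha_n$ by $o(1)$.

*Step 1. The construction.* Choose $b',b$ with $\liminf\alpha_n<b'<b<\limsup\alpha_n$. Choose even integers $L,K,p\ge4$ and an integer $M$ such that

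$$\frac1b<\kappa_0:=\frac M{L-1}<\kappa:=\kappa_0\,\frac{K+1}{K-2}<\frac1{b'},\qquad\nu:=\frac3{p-2}<\frac1{K-1}.$$

Since $b<1$, we have $M\ge L$. Also $Nt_N^\kappa\ge1$ infinitely often, and $\{t_n\}$ is monotone. Thus

$$\sum t_n^\kappa=\infty,\qquad t_N^{\kappa_0}\le1/N\ \text{ for infinitely many }N.\tag{3.18}$$

Write $\mathbb R^{10}=\mathbb C^4\times\mathbb R$. Denote the moduli of the four complex coordinates by $\rho_1,\dots,\rho_4$, their arguments by $y_1,y_2,w,\phi$, and the real coordinate by $s$. Let $u=(0,1)$, $\chi_1=\cos$, and $\chi_2=\sin$. Define

$$Q=w^p+s^L+\sum_{i=1}^2\Big(y_i^K-s^My_i^2+y_i^{K+1}\chi_i(\phi)+w^{p+1}y_i\chi_i'(\phi)\Big),$$

$$f_0=Q+\tfrac12\sum_{j=1}^4(\rho_j-1)^2.$$

Here $w$ acts as a clock, $s$ follows a power of $t_n$, and the $y_i$ are switches. The clock resets the switches when $t_n$ is unusually small, and the switches drive $\phi$ forward when $t_n$ is large.

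Let $U$ be the set where $|\rho_j-1|$, $|y_i|$, $|w|$, and $|s|$ are less than a small constant, with $\phi$ arbitrary. On $\overline U$ we have $Q\ge\frac12(w^p+s^L+y_1^K+y_2^K)$, and $\partial_wQ$ and $\partial_sQ$ have the signs of $w$ and $s$. When $w=s=0$, the derivative $\partial_{y_i}Q$ has the sign of $y_i$. So the zero set and the critical set of $f_0$ both equal the circle $\{\rho_j=1,\ y_i=w=s=0\}$.

Put $f=cf_0$ on $\overline U$ and $f=+\infty$ elsewhere, where $c\ge1$. Minimizers in (1.3) exist by compactness. Normalize $g=\frac12\|\cdot-u\|^2$. By (3.1), which here holds for every $n$, the numbers $f(x_n)+t_ng(x_n)$ are nonincreasing. Hence $f_0(x_n)\le f_0(x_0)+g(x_0)/c$.

Take $x_0$ close to the circle with $w_0,s_0>0$, and take $c$ large. The orbit then stays in a compact subset of $U$. The optimality condition in (1.3) reads

$$(1-t_n)\rho_n\rho_{n+1}\sin(\varphi_{n+1}-\varphi_n)=-c\,\partial_\varphi Q(x_{n+1})\tag{3.19}$$

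for each argument $\varphi$ with modulus $\rho$, and

$$s_{n+1}+c\,\partial_sQ(x_{n+1})=(1-t_n)s_n+t_n.\tag{3.20}$$

These equations show that $w_n,s_n>0$ for all $n$.

Suppose that the orbit converges. Its limit lies on the circle, and we can choose real arguments $\phi_n\to\phi^*$. Then (3.19) becomes

$$\varphi_{n+1}-\varphi_n=-(c+o(1))\,\partial_\varphi Q(x_{n+1}).$$

In particular, $w_{n+1}^{2-p}-w_n^{2-p}\to cp(p-2)$, so $w_n^{p+1}\asymp n^{-1-\nu}$. Here and below, $\asymp$, $\lesssim$, and $\gtrsim$ hide positive constants independent of $n$ and $N$.

We shall use the following observation twice.

(∗) Let $0<b_n\to0$ and let $\{m_n\}$ be nonincreasing. Suppose that, for large $n$, $b_{n+1}\le b_n$ implies $b_{n+1}\ge m_n$. Then $b_{n+1}\ge m_n$ for all large $n$.

Indeed, decreasing steps occur infinitely often, and an increasing step preserves the bound.

*Step 2. The variable $s$.* By (3.20),

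$$s_{n+1}-s_n=(1-s_n)t_n-(cL+o(1))s_{n+1}^{L-1}.\tag{3.21}$$

By (∗), $s_{n+1}^{L-1}\gtrsim t_n$. Multiply (3.21) by $s_{n+1}^{(\kappa-1)(L-1)}$ and sum. By convexity of powers, the left side is bounded below by a telescoping sum. Young's inequality then gives

$$\sum_{n\le N}s_{n+1}^{\kappa(L-1)}\lesssim1+\sum_{n\le N}t_n^\kappa.\tag{3.22}$$

Let $N$ be large and as in (3.18). If $n\ge N$ and $s_{n+1}^{L-1}>t_N+1/N$, then (3.21) gives $s_{n+1}<s_n-1/N$. So $s_n^{L-1}$ falls to $t_N+1/N$ or below within $N$ steps and stays there. Consequently,

$$s_n^M\lesssim1/N\qquad(n\ge2N).\tag{3.23}$$

*Step 3. The switches.* Fix $i$ and omit it from $y_i$. We have

$$y_{n+1}-y_n=(c+o(1))\Big[2s_{n+1}^My_{n+1}-(K+o(1))y_{n+1}^{K-1}-w_{n+1}^{p+1}\chi_i'(\phi_{n+1})\Big].\tag{3.24}$$

Multiply by $y_{n+1}|y_{n+1}|$ and sum in the same way. Since $M(K+1)/(K-2)=\kappa(L-1)$, Young's inequality and (3.22) give

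$$\sum_{n\le N}|y_{n+1}|^{K+1}\lesssim1+\sum_{n\le N}t_n^\kappa.\tag{3.25}$$

Suppose that $\chi_i'(\phi^*)\ne0$, and put $b_n=-y_n\operatorname{sgn}\chi_i'(\phi^*)$. Then $b_n$ satisfies (3.24) with the last term in the bracket replaced by a positive term $\asymp n^{-1-\nu}$. For large $n$, therefore, $b_n>0$ implies $b_{n+1}>0$.

We claim that $b_n>0$ eventually. Otherwise $d_n=-b_n\ge0$ for all large $n$. Take $N$ as in (3.23). Young's inequality gives

$$2s_{n+1}^Md_{n+1}\le d_{n+1}^{K-1}+CN^{-1-1/(K-2)}\qquad(n\ge2N).$$

Since $\nu<1/(K-2)$, it follows that

$$d_n-d_{n+1}\gtrsim d_{n+1}^{K-1}+N^{-1-\nu}\qquad(2N\le n<4N).$$

Summing over $[2N,3N)$ gives $d_{3N}\lesssim N^{-1/(K-1)}$. Summing over $[3N,4N)$ gives $d_{3N}\gtrsim N^{-\nu}$. These bounds are incompatible for large $N$, which proves the claim.

Now $b_{n+1}\le b_n$ implies $b_{n+1}^{K-2}\gtrsim s_{n+1}^M\gtrsim t_n^{\kappa_0}$. By (∗),

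$$b_{n+1}^{K+1}\gtrsim t_n^\kappa.\tag{3.26}$$

*Step 4. The angle diverges.* We have

$$\phi_{n+1}-\phi_n=-(c+o(1))\sum_{i=1}^2y_{i,n+1}^{K+1}\chi_i'(\phi_{n+1})+O(n^{-1-\nu}).$$

At least one $\chi_i'(\phi^*)$ is nonzero. Since $K+1$ is odd, (3.26) shows that each such $i$ contributes a positive amount $\gtrsim t_n^\kappa$. An index with $\chi_i'(\phi^*)=0$ contributes $o(|y_{i,n+1}|^{K+1})$. By (3.25), its total contribution up to $N$ is $o(\sum_{n\le N}t_n^\kappa)$. Thus (3.18) gives $\phi_n\to+\infty$, a contradiction. □

Theorems 3.2 and 3.3 answer Question 1 for convex sequences.

**Corollary 3.4.** *Let $\{t_n\}\subset(0,1)$ be convex, nonincreasing, and not eventually constant. The following are equivalent.*

(a) *Condition (E) holds.*

(b) *For all data satisfying (A1)–(A3), every compact orbit has finite length in $H$ and converges strongly.*

(c) *For all such data with $V=H=\mathbb R^{10}$ and $F=I$, every compact orbit converges.*

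The anchor in Theorem 3.3 is equidistant from all points of a circle of solutions. The next result shows that, when $t_\infty=0$, only exceptional anchors allow such a failure.

**Theorem 3.5.** *Let $V$ be separable, and let $f$ and $F$ satisfy (A1)–(A3) with $t_\infty=0$. There is a meagre set $\mathcal E\subset H$, of Lebesgue measure zero if $\dim H<\infty$, with the following property. For every $u\notin\mathcal E$ and every nonincreasing null sequence $\{t_n\}\subset(0,1)$, each compact orbit converges strongly to a point of $S$. If $\sum t_n=\infty$, the limit satisfies (2.1).*

*Proof.* If $\sum t_n<\infty$, then (3.6) gives $\sum r_n<\infty$ for every $u$. So assume $\sum t_n=\infty$. The cluster set is connected, because the orbit is relatively compact and its steps tend to zero. By Theorem 3.1, it suffices to find $\mathcal E$ such that (2.1) has at most countably many solutions for $u\notin\mathcal E$.

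*Step 1. The cone $\mathcal N(x)$ is normal to a stratification of $S$.* Here $h_0=f$ does not depend on $u$. Cover $S$ by countably many neighborhoods $O$ from Lemma 2.5, with $\varepsilon=0$, and apply Lemma 2.2 to each $\gamma$.

Let $x\in S\cap O$. By (2.3), $x=\Gamma(\xi)$ with $\xi$ in one of the resulting manifolds $M$. Let $v=D\Gamma(\xi)\zeta$, where $\zeta$ is tangent to $M$. Since $f'$ vanishes on $\Gamma(M)$, we have $f''(x)v=0$. As $y\to x$, (2.3) and Lemma 2.2 therefore give

$$\begin{aligned}f'(y)v&=f'(\Gamma(\pi y))v+o(\|y-\Gamma(\pi y)\|_V)\\&=\langle\nabla\gamma(\pi y),\zeta\rangle+o(\|f'(y)\|_*)=o(\|f'(y)\|_*).\end{aligned}$$

Thus $\mathcal N(x)$ annihilates $v$. Every solution of (2.1) is consequently a critical point of $G-\langle u,\cdot\rangle$ on one of countably many finite-dimensional $C^2$ manifolds, none of which depends on $u$.

*Step 2. These critical points are generically isolated.* Manifolds of dimension zero contribute countably many points. Cover the others by countably many $C^2$ parametrizations $\varphi:W\to V\subset H$, with $W\subset\mathbb R^d$ open. Take them so small that $D\varphi(\xi)^*:H\to\mathbb R^d$ is invertible on one fixed $d$-dimensional subspace $H_0$ for all $\xi\in W$.

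Fix $u_0\in H$ and write $u=u_0+l$ with $l\in H_0$. The critical point equation

$$D\varphi(\xi)^*(F\varphi(\xi)-u)=0$$

takes the form $l=\ell(\xi)$ with a $C^1$ map $\ell:W\to H_0$. Its degenerate solutions are critical points of $\ell$. By Sard's theorem, they occur only for a null set of $l$.

The set of $u$ that admit a degenerate solution in a given compact subset of $W$ is closed, and it meets every translate of $H_0$ in a null set. It is therefore nowhere dense, and it is null if $\dim H<\infty$. Exhaust each $W$ by countably many compact sets, and let $\mathcal E$ be the union of the corresponding sets of $u$. For $u\notin\mathcal E$, the critical points are isolated in their charts, so there are at most countably many. □

**Remark 3.6.** For $0<\alpha<1$, the proof of Theorem 3.2 uses convexity only through (3.10). For nonconvex sequences with $\alpha<1$, we do not give a characterization valid for all anchors.

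**Example 3.7.** Let $\Omega\subset\mathbb R^d$ be a bounded domain with $d\le3$. Take $H=L^2(\Omega)$, $U=V=H_0^1(\Omega)$, $F=I$, and

$$f(x)=\int_\Omega\Big(\tfrac12|\nabla x|^2+\tfrac14x^4-\tfrac\lambda2x^2\Big),$$

with $f=+\infty$ outside $V$. For large $\lambda$, the operator $Tx=-\Delta x+x^3-\lambda x$ is not monotone. Conditions (A1)–(A3) hold, since $f$ is a continuous polynomial on $V$ and $h_0''$ is a compact perturbation of $-\Delta$.

For $x_0\in V$, the numbers $f(x_n)+\frac{t_n}2\|x_n-u\|^2$ are nonincreasing, so $\{x_n\}$ is bounded in $V\subset L^6(\Omega)$. The optimality condition then bounds $\Delta x_{n+1}$ in $L^2(\Omega)$. Every orbit is therefore compact, and Theorems 3.2 and 3.5 apply.

**Example 3.8.** The sequences given for large $n$ by $n^{-a}$ with $a>0$, by $1/\log n$, and by $\frac12+n^{-1/2}$ are convex and satisfy (E). Now let

$$t_n=n^{-\frac12-\frac1{10}\sin\log\log n}\qquad(n\ge3).$$

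Treat $n$ as a real variable. Then $t'=-mt/n$, where $0.35\le m\le0.65$ and $nm'\to0$. Hence $t''=t(m^2+m-nm')/n^2>0$ for large $n$.

This sequence is decreasing and convex, satisfies (C1) and (C2), and lies between $n^{-0.6}$ and $n^{-0.4}$. However, $\alpha_n$ oscillates between $0.4$ and $0.6$. By Theorem 3.3, it produces a nonconvergent compact orbit for some analytic problem with $F=I$.
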